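# GLOBAL CONVERGENCE OF THE UNMODIFIED HESTENES-STIEFEL CONJUGATE GRADIENT METHOD WITH A NONMONOTONE LINE SEARCH FOR NONCONVEX PROBLEMS WITH A BOUNDED LEVEL SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a nonmonotone inexact line search under which the Hestenes-Stiefel conjugate gradient method, without truncation or restarts, is globally convergent for nonconvex functions. We assume only that the initial level set is bounded and that the gradient is Lipschitz continuous on it. All directions satisfy the sufficient descent condition, and either a single line search locates a stationary point or $\liminf\|g_k\|=0$. We also prove that the quadratic decrease condition, which secures convergence of the Polak-Ribière-Polyak method, cannot do the same for the Hestenes-Stiefel method. For a polynomial in two variables, every choice of steps satisfying this condition fails from an open set of starting points. With the modified strong Wolfe-Powell search, the method fails even on a strictly convex polynomial. This answers a question of Wei, Li and Qi.

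## 1. Introduction

Conjugate gradient methods are widely used for the problem
$$\min\{f(x)\mid x\in\mathbb R^n\}$$
when $n$ is large. Here $f$ is continuously differentiable with gradient $g$. We write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The iteration is
$$x_{k+1}=x_k+t_kd_k,\qquad d_1=-g_1,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k. \tag{1.1}$$
The formula of Hestenes and Stiefel (HS) [10] and the related formula of Polak, Ribière and Polyak (PRP) are
$$\beta^{HS}_{k+1}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k},\qquad \beta^{PRP}_{k+1}=\frac{g_{k+1}^Ty_k}{\|g_k\|^2}. \tag{1.2}$$
The HS formula gives the conjugacy condition $d_{k+1}^Ty_k=0$ for every step length.

Powell [12] showed that both methods can fail on nonconvex functions with exact line searches. Counterexamples under the Wolfe conditions were given by Dai [2], and for arbitrary strong Wolfe constants by Diao [4].

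One remedy is to change the formula. Gilbert and Nocedal [5] proved convergence for $\max\{\beta^{PRP},0\}$ and $\max\{\beta^{HS},0\}$ under the Wolfe conditions and the sufficient descent condition
$$g_k^Td_k\le -c\|g_k\|^2. \tag{1.3}$$
The nonconvex theory for the HS variants of Dai and Liao [3] and Hager and Zhang [9] also uses a truncation. For the HS formula itself there are results under strong convexity, such as that of Sun and Zhang [14].

The other remedy is to keep the formula and change the line search. Grippo and Lucidi [8] did this for the PRP method. Their search tests the next direction for descent and requires
$$f_{k+1}\le f_k-\delta\|s_k\|^\nu,\qquad\delta>0, \tag{1.4}$$
with $\nu=2$. Wei, Li and Qi [15] proved convergence of the PRP method for two further searches that imply (1.4). One of them, for which they assume descent directions, is the modified strong Wolfe-Powell search (MSWP):
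$$f_{k+1}-f_k\le\alpha g_k^Ts_k-\frac\mu2\|s_k\|^2,\qquad \big|g_{k+1}^Td_k+\mu t_k\|d_k\|^2\big|\le-\lambda g_k^Td_k, \tag{1.5}$$
where $t_k>0$, $\mu>0$, $\alpha\in(0,\frac12)$ and $\lambda\in(\alpha,1)$. They asked whether the HS method converges globally with the MSWP [15, Remark 3.3].

Behind this question lies a more basic one: does *any* line search make the HS method globally convergent for nonconvex functions? As far as we know, none has been found. The PRP argument does not carry over, because short steps make $\beta^{PRP}$ small, while they make both the numerator and the denominator of $\beta^{HS}$ small.

The purpose of this paper is to answer both questions.

1. Under the assumptions used in [15] for the PRP method, a bounded initial level set and a Lipschitz gradient on it, a nonmonotone line search makes the HS method globally convergent (Theorem 3.3). It takes positive steps and guarantees (1.3). It evaluates $f$ and $g$ only on the current ray and stores four extra scalars.
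2. No line search that enforces (1.4), with any fixed $\delta>0$ and $\nu\ge2$, makes the HS method globally convergent, even if negative steps are allowed (Theorem 4.2).
3. For every choice of the MSWP parameters there is a strictly convex polynomial on which the HS method converges to a nonstationary point from an open set of starting points, although (1.3) holds (Theorem 4.3).

The idea of the new search is as follows. Failure under the Wolfe conditions and (1.3) requires directions that are almost orthogonal to the gradient, together with negative values of $\beta$. In this situation we continue along the ray beyond the minimizer. Either $\beta$ becomes nonnegative, or we reach a point where the slope is large compared with the height that has been climbed. At such a point the next HS direction is steep enough to pay for the climb.

Several ingredients are borrowed. The test on the next direction is from [8], and the estimate of the change of direction for $\beta\ge0$ is from [5]. Temporary increases of $f$ go back to [1, 7]. A target level with a budget on the path length is used for subgradient methods in [6]. The counterexamples use the fact that conjugacy determines the search line in the plane, as in [12, 13].

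Section 2 states the algorithm and shows that it is well defined. Section 3 proves convergence. Section 4 contains the counterexamples, and Section 5 gives final remarks.

## 2. Algorithm and its properties

In Sections 2 and 3 we suppose that $g_1\neq0$ and make the following assumption.

**Assumption A.** The set $\Omega=\{x: f(x)\le f_1\}$ is bounded.

The computation stops if it evaluates a point of $\Omega$ with zero gradient. Fix $0<\alpha<\lambda<1$ and $c\in(0,1)$. For $x_k\in\Omega$ and a descent direction $d_k$, put
$$e_k=\frac{d_k}{\|d_k\|},\qquad \sigma_k=-g_k^Te_k>0,\qquad \chi_k=\frac{\sigma_k}{\|g_k\|}\in(0,1].$$
We measure steps by their length $h=t\|d_k\|$, and write
$$x(h)=x_k+he_k,\qquad\varphi(h)=f(x(h)),\qquad g(h)=g(x(h)).$$
If the step $h$ is taken, the next HS direction is
$$d(h)=-g(h)+b(h)e_k,\qquad b(h)=\frac{g(h)^T(g(h)-g_k)}{\varphi'(h)+\sigma_k}. \tag{2.1}$$
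Thus $b(h)=\beta_{k+1}^{HS}\|d_k\|$. We call $h>0$ *admissible* if
$$\varphi'(h)\ge-\lambda\sigma_k,\qquad g(h)^Td(h)\le-c\|g(h)\|^2<0. \tag{2.2}$$
For admissible $h$, the denominator in (2.1) is positive. We then let $\chi(h)\in(0,1]$ be the cosine of the angle between $d(h)$ and $-g(h)$.

The identity
$$g(h)^Td(h)=-\|g(h)\|^2+b(h)\varphi'(h) \tag{2.3}$$
and continuity give the following fact.

**(P)** If $g(h^*)\ne0$, $\varphi'(h^*)\ge0$ and $b(h^*)\varphi'(h^*)\le0$, then every $h$ near $h^*$ is admissible, and $\chi$ is continuous at $h^*$.

**The basic step.** Find $h^W>0$ satisfying the standard Wolfe conditions
$$\varphi(h^W)\le f_k-\alpha\sigma_kh^W,\qquad\varphi'(h^W)\ge-\lambda\sigma_k. \tag{2.4}$$
Since $\varphi$ is continuously differentiable and bounded below, the usual bracketing procedure finds such a point in finitely many trials [11]. If $h^W$ is admissible, set $\bar h=h^W$. Otherwise let $\bar h$ be an admissible step with $\varphi(\bar h)\le\varphi(h^W)$.

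**Lemma 2.1.** *If $h^W$ is not admissible, then a bisection either finds $\bar h$ in finitely many trials or locates a stationary point in $\Omega$, as a trial point or as a limit of trial points in $\Omega$.*

*Proof.* By (P) we may assume $\varphi'(h^W)\neq0$. Let $\tau=-\operatorname{sign}\varphi'(h^W)$. Call $h$ good if $\varphi(h)\le\varphi(h^W)$ and $\tau\varphi'(h)<0$, and bad otherwise.

Start with the good point $a=h^W$ and a bad point $a'$ with $\tau(a'-a)>0$. If $\tau=-1$, take $a'=0$. If $\tau=1$, find $a'$ by doubling, which ends by Assumption A. Bisect, keeping one good and one bad endpoint, until the good endpoint is admissible.

If the bisection never ends, the endpoints converge to some $h^*$. The good endpoints give $\tau\varphi'(h^*)\le0$. A bad endpoint satisfies $\tau\varphi'(a')\ge0$ or $\varphi(a')>\varphi(a)$. In either case the bracket contains a point with $\tau\varphi'\ge0$. Hence $\varphi'(h^*)=0$. If $g(h^*)\ne0$, then (P) makes the good endpoints eventually admissible, a contradiction. $\square$

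**The extended step.** This step depends on a weight $r>0$, a target level $\ell$ and an allowance $E>0$. Define
$$\Psi(h)=\ell+E\exp\big(2\|g_k\|h/r\big).$$
An admissible $h$ passes the *target test* if
$$\varphi(h)-r\chi(h)\le\ell, \tag{2.5}$$
and it passes the *forward test* if
$$b(h)\ge0\quad\text{and}\quad\varphi(h)\le\min\{\Psi(h),\ \ell+r/2\}. \tag{2.6}$$
When $E<r/2$, let $H>0$ be the solution of $\Psi(H)=\ell+r/2$.

**Lemma 2.2.** *Suppose that $f_k\le\ell+E<\ell+r/2\le f_1$ and $\varphi(H)>\Psi(H)$. Then a bisection of $[0,H]$ either finds, in finitely many trials, an admissible step satisfying (2.5) or (2.6), or locates a stationary point in $\Omega$ in the sense of Lemma 2.1.*

*Proof.* Call $h\in[0,H]$ long if $\varphi(h)>\Psi(h)$, or if both $\varphi'(h)\ge0$ and $b(h)\ge0$. Otherwise call it short. The point $H$ is long, and all sufficiently small $h\ge0$ are short. Bisect, keeping a short left endpoint $a_i$ and a long right endpoint $a_i'$, and test every midpoint.

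Suppose that this never ends. The endpoints converge to some $h^*>0$ with
$$\varphi(h^*)\le\Psi(h^*)\le\ell+r/2,$$
and the points $x(a_i)$ lie in $\Omega$. We assume $g(h^*)\ne0$ and derive a contradiction.

If $\varphi(a_i')>\Psi(a_i')$ for infinitely many $i$, then $\varphi(h^*)=\Psi(h^*)$, and the mean value theorem gives
$$\varphi'(h^*)\ge\Psi'(h^*)=\frac{2\|g_k\|}{r}\big(\varphi(h^*)-\ell\big)>0. \tag{2.7}$$
Otherwise $\varphi'(a_i')\ge0$ for all large $i$. So $\varphi'(h^*)\ge0$ in any event, and $b$ is continuous near $h^*$.

*Case 1: $b(h^*)>0$.* For large $i$ we have $b(a_i)>0$. Since $a_i$ is short, $\varphi'(a_i)<0$. Thus $\varphi'(h^*)=0$. By (P), $a_i$ is admissible for large $i$, and it satisfies (2.6).

*Case 2: $b(h^*)=0$.* Then $\chi(h^*)=1$, so (2.5) holds strictly at $h^*$. By (P), all nearby points are admissible and satisfy (2.5).

*Case 3: $b(h^*)<0$.* For large $i$, the point $a_i'$ can be long only because $\varphi(a_i')>\Psi(a_i')$. Hence (2.7) holds and (P) applies. Write $g,b,\varphi',\chi$ for the values at $h^*$. From $b<0$ we get $\|g\|^2<g^Tg_k$, so $\|g\|<\|g_k\|$. By (2.3), $\varphi'\le\|g\|$ and (2.7),
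$$\chi\ge\frac{\|g\|^2+|b|\varphi'}{\|g\|(\|g\|+|b|)}\ge\frac{\varphi'}{\|g\|}>\frac{2(\varphi(h^*)-\ell)}r>0.$$
Again (2.5) holds strictly at $h^*$, and therefore at all nearby points.

In each case the bisection would have ended. $\square$

In the algorithm, to *reset at $x_j$* means to put
$$E:=r(\chi_j+\omega),\qquad\ell:=f_j-E.$$

**Algorithm 1** (HS method with a nonmonotone line search).

*Step 0.* Choose $\omega\in(0,1)$ and set $d_1=-g_1$. Take a basic step to obtain $x_2$ and $d_2$. Set $r=(f_1-f_2)/4$, reset at $x_2$, and set $k=2$.

*Step 1.* Compute a basic step $\bar h$.

*Step 2.* If $\bar h$ satisfies (2.5), set $h_k=\bar h$ and go to Step 5.

*Step 3.* If
$$2r\chi_k<E<r/2\quad\text{and}\quad\varphi(H)>\Psi(H), \tag{2.8}$$
choose an admissible $h_k$ satisfying (2.5) or (2.6), and go to Step 5. Use $\bar h$ if it qualifies, and the bisection of Lemma 2.2 otherwise.

*Step 4.* Set $h_k=\bar h$, $r:=r/2$ and $\omega:=\omega^4$.

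*Step 5.* Set $x_{k+1}=x(h_k)$ and compute $d_{k+1}$ by (1.1) with $\beta^{HS}_{k+1}$. If $h_k$ was chosen in Step 3 and violates (2.5), call iteration $k$ a *forward iteration* and multiply $E$ by $\exp(2\|g_k\|h_k/r)$. Otherwise reset at $x_{k+1}$. Set $k:=k+1$ and go to Step 1.

A reset changes only $E$ and $\ell$. The direction is always given by the HS formula.

**Theorem 2.3.** *Under Assumption A, either some line search locates a stationary point in $\Omega$ in the sense of Lemma 2.1, or Algorithm 1 generates an infinite sequence in $\Omega$ with finitely many evaluations per iteration. In the latter case $t_k>0$, $d_k^Ty_k>0$ and (1.3) hold for all $k$. At the start of each iteration $k\ge2$,*
$$f_k\le\ell+\min\{E,2r\},\qquad\ell+4r\le f_1. \tag{2.9}$$

*Proof.* The first inequality in (2.9) holds after a reset, because then $E\le2r$. It holds after a forward iteration by (2.6).

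The second inequality holds after Step 0, and we check that $\ell+4r$ never increases. A forward iteration changes neither $\ell$ nor $r$. After a step that satisfies (2.5),
$$\ell_{\rm new}=f_{k+1}-r\chi_{k+1}-r\omega\le\ell-r\omega. \tag{2.10}$$
After Step 4 we have $\ell_{\rm new}<f_{k+1}<f_k\le\ell+2r$ and $4r_{\rm new}=2r$.

Thus (2.9) is preserved, and it implies $x_k\in\Omega$. Together with (2.8), it also gives the hypotheses of Lemma 2.2. The remaining claims follow by induction from Lemmas 2.1 and 2.2 and from (2.2). $\square$

**Remark 2.1.** The first alternative cannot be dropped. If $n=1$, the HS formula gives $d_2=0$ whenever it is defined, so the first line search must solve the problem.

**Remark 2.2.** Immediately after a reset, (2.8) requires $\chi_k<\omega$. Therefore Algorithm 1 takes only basic steps, and is monotone, as long as the cosines $\chi_k$ stay above the initial value of $\omega$. This value may be arbitrarily small.

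Moreover, a basic step with $\beta^{HS}\ge0$ is always taken. For a strictly convex quadratic, with $\alpha\le\frac12$ and $h^W$ chosen as the exact minimizer, Algorithm 1 is therefore the linear conjugate gradient method.

## 3. Global convergence

**Assumption B.** There is $L>0$ such that $\|g(x)-g(x')\|\le L\|x-x'\|$ for all $x,x'\in\Omega$.

Let $D$ be the diameter of $\Omega$ and let $M=\max_\Omega\|g\|$. In the next two lemmas, Assumptions A and B hold and Algorithm 1 generates an infinite sequence with
$$\|g_k\|\ge\epsilon>0\quad\text{for all }k. \tag{3.1}$$
Put $\hat h=c(1-c)(1-\lambda)\epsilon/(4L)$.

**Lemma 3.1.** *The following statements hold at every iteration $k\geq 2$.*

(i) *If $h\le\hat h$ is admissible and $x(h)\in\Omega$, then $\chi(h)\ge2\chi_k$.*

(ii) *If $r\le\alpha\epsilon\hat h/2$, then $\varphi(\bar h)-r\chi(\bar h)\le f_k-2r\chi_k$.*

(iii) *If iteration $k$ is forward, then $\|e_{k+1}-e_k\|\le2\chi_{k+1}/c$.*

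*Proof.* Suppose that $x(h)\in\Omega$ and $\varphi'(h)\ge-\lambda\sigma_k$. Put $y=g(h)-g_k$ and $\Delta=y^Te_k=\varphi'(h)+\sigma_k$. Then
$$(1-\lambda)\sigma_k\le\Delta\le\|y\|\le Lh,\qquad|b(h)|\le\frac{\|g(h)\|\,\|y\|}\Delta,\qquad|\varphi'(h)|\le\frac\Delta{1-\lambda}.$$

(i) These bounds give $\|d(h)\|\le2\|g(h)\|\|y\|/\Delta$. By (2.2),
$$\chi(h)\ge\frac{c\|g(h)\|}{\|d(h)\|}\ge\frac{c\Delta}{2\|y\|}\ge\frac{c(1-\lambda)\epsilon\chi_k}{2L\hat h}\ge2\chi_k.$$

(ii) If $h^W>\hat h$, then (2.4) gives $\varphi(\bar h)\le f_k-\alpha\epsilon\chi_k\hat h\le f_k-2r\chi_k$.

If $h=h^W\le\hat h$, then $\|y\|\le(1-c)(1-\lambda)\epsilon/4$ and $\|g(h)\|\ge\epsilon/2$. Therefore
$$|b(h)\varphi'(h)|\le\frac{\|g(h)\|\,\|y\|}{1-\lambda}\le(1-c)\|g(h)\|^2.$$
By (2.3), $h^W$ is admissible, so $\bar h=h^W$. The claim follows from (i) and $\varphi(\bar h)<f_k$.

(iii) We have $e_{k+1}=w+\theta e_k$, where $w=-g_{k+1}/\|d_{k+1}\|$ and $\theta\ge0$. Since $e_k$ and $e_{k+1}$ are unit vectors, $|1-\theta|\le\|w\|$. Hence $\|e_{k+1}-e_k\|\le2\|w\|$, and $\|w\|\le\chi_{k+1}/c$ by (1.3). $\square$

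**Lemma 3.2.** *Under (3.1), Step 4 is executed only finitely many times.*

*Proof.* Suppose not. Each execution halves $r$ and doubles $r\log(1/\omega)$. Hence $r\to0$ and
$$\bar\chi:=\omega\exp(8MD/r)\to0.$$
Choose an iteration $k$ that executes Step 4 and at whose start
$$r\le\frac{\alpha\epsilon\hat h}2,\qquad\frac{4\bar\chi}c\Big(1+\frac{3D}{\hat h}\Big)\le\frac12. \tag{3.2}$$
In particular, $\bar\chi<1/4$. We show that (2.8) holds at iteration $k$, which is a contradiction.

Let the latest reset have been made at $x_i$, where $i\le k$. The iterations $i,\dots,k-1$ are forward, so $r$, $\omega$ and $\ell$ have not changed since that reset. For $i\le j\le k$, let $E_j$ be the allowance at the start of iteration $j$, and put $\Lambda_j=h_i+\dots+h_{j-1}$.

At each of the iterations $i,\dots,k$ the basic step violates (2.5). By Lemma 3.1(ii) and (2.9),
$$2r\chi_j<f_j-\ell\le E_j.$$
For $j=i$ this gives $\chi_i<\omega$, and so $E_i<2r\omega$. Consequently
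$$2r\chi_j<E_j<2r\omega\exp(2M\Lambda_j/r),\qquad i\le j\le k. \tag{3.3}$$

We claim that $\Lambda_k\le3D$. Otherwise there is $m$ with $i\le m<k$ and $\Lambda_m\le3D<\Lambda_{m+1}$. By (3.3), $\chi_j\le\bar\chi$ for $i\le j\le m$.

At most $3D/\hat h$ of the steps $h_i,\dots,h_{m-1}$ exceed $\hat h$. These steps divide the indices $i,\dots,m$ into at most $1+3D/\hat h$ blocks. Within a block, $\chi_j$ at least doubles from one index to the next, by Lemma 3.1(i). Hence
$$\sum_{j=i}^m\chi_j\le2\bar\chi\Big(1+\frac{3D}{\hat h}\Big).$$
Lemma 3.1(iii) and (3.2) now give $\|e_j-e_i\|\le1/2$ for $i\le j\le m$. Therefore
$$(x_{m+1}-x_i)^Te_i=\sum_{j=i}^mh_je_j^Te_i\ge\frac{\Lambda_{m+1}}2>D.$$
This is impossible, since both points lie in $\Omega$. The claim is proved.

By the claim and (3.3), we have $2r\chi_k<E_k$ and
$$E_k\exp(2\|g_k\|D/r)<2r\bar\chi<r/2.$$
Thus $E_k<r/2$ and $H>D$. It follows that $x(H)\notin\Omega$, so $\varphi(H)>f_1>\ell+r/2=\Psi(H)$. This is (2.8). $\square$

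**Theorem 3.3.** *Suppose that Assumptions A and B hold. Then either some line search of Algorithm 1 locates a stationary point in $\Omega$, as a trial point or a limit of trial points, or the algorithm generates an infinite sequence with*
$$\liminf_{k\to\infty}\|g_k\|=0.$$
*In particular, for every $\epsilon>0$ it finds a point $x\in\Omega$ with $\|g(x)\|<\epsilon$ after finitely many evaluations of $f$ and $g$.*

*Proof.* By Theorem 2.3, it suffices to exclude an infinite sequence satisfying (3.1). For such a sequence, $r$ and $\omega$ are eventually constant by Lemma 3.2.

From then on, each step that satisfies (2.5) lowers $\ell$ by at least $r\omega$, by (2.10). Since $\ell\ge\min_\Omega f-2r$, there are only finitely many such steps. Hence all sufficiently late iterations are forward.

Each forward iteration starts with $E<r/2$ and multiplies $E$ by at least $\exp(2\epsilon h_k/r)$. Therefore $\sum h_k<\infty$. Lemma 3.1(i) then gives $\chi_{k+1}\ge2\chi_k$ for all large $k$, which contradicts $0<\chi_k\le1$. $\square$

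## 4. Counterexamples for searches with a quadratic decrease condition

Both examples use the following identity.

**Lemma 4.1.** *Let $a\ne a'$ be positive, let $m\ge1$ be an integer, and put $\tau=|\log(a/a')|$. Then*
$$\frac{a^{2m+1}-a'^{\,2m+1}}{a-a'}=(2m+1)(aa')^mK,$$
*where $K$ is an increasing function of $\tau$ and $0\le\log K\le m^2\tau^2/2$.*

*Proof.* Expanding the quotient gives $K=(2m+1)^{-1}\sum_{j=-m}^m\cosh(j\tau)$. Now use $1\le\cosh z\le e^{z^2/2}$. $\square$

Below, $K_k$ denotes this factor for $a=u_k$ and $a'=u_{k+1}$.

### 4.1. Failure for every choice of steps

The next theorem uses only the conjugacy condition. It covers the HS method with steps of either sign, so reversing an uphill direction does not help.

**Theorem 4.2.** *Let $\nu\ge2$, let $m\ge2(\nu-1)$ be an integer, and let*
$$f(u,v)=\frac{u^{2m+2}}{2m+2}+\frac{(v^2-1)^2}4.$$
*For every $\delta>0$ there is a nonempty open set $U\subset\mathbb R^2$ with the following property. Let $\{x_k\}$ be any finite or infinite sequence such that $x_1\in U$, $s_1$ is parallel to $g_1$, all steps are nonzero and satisfy (1.4), and $s_{k+1}^Ty_k=0$. Then*
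$$\|g_k\|\ge\Big|\frac{\partial f}{\partial v}(x_1)\Big|>0\quad\text{for all }k.$$
*If the sequence is infinite, it converges to a nonstationary point.*

*Proof.* Put $G(v)=v-v^3$, so that $g=(u^{2m+1},-G(v))$. Let $P=8\sqrt{2m+1}$, and let $\eta>0$ be sufficiently small in terms of $m$, $\nu$ and $\delta$. We write $x_k=(u_k,v_k)$ and $s_k=a_k(-1,p_k)$, and define
$$q_k=\frac{p_k\sqrt{G'(v_k)}}{\sqrt{2m+1}\,u_k^m}.$$
Initially $p_1=G(v_1)/u_1^{2m+1}$. Let $U$ be the set of $x_1\in(0,\eta)^2$ for which $\frac12<q_1<2$. This set is open. It is nonempty because $q_1\to0$ as $v_1\to0$, while $q_1>2$ at $v_1=u_1$.

We prove by induction that
$$0<u_k\le u_1,\qquad v_1\le v_k\le v_1+u_1-u_k,\qquad\tfrac14\le q_k\le4. \tag{4.1}$$
Assume (4.1) up to index $k$. Then $v_k<2\eta$ and $0<p_k\le Pu_k^m\le1$. Put $S=u_k^{2m+1}+p_kG(v_k)$. For small $\eta$,
$$u_k^{2m+1}\le S\le\delta u_k^m/2.$$
The second derivative of $f$ along $(-1,p_k)$ is everywhere at least $-p_k^2$. Hence (1.4) implies
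$$\delta|a_k|^\nu\le a_kS+p_k^2a_k^2/2. \tag{4.2}$$

Suppose that $|a_k|\ge2S/p_k^2$. Then $|a_k|\ge2u_k/P^2$, and (4.2) gives
$$\delta(2u_k/P^2)^{\nu-2}\le\delta|a_k|^{\nu-2}\le p_k^2\le P^2u_k^{2m}.$$
This is false for small $\eta$, because $2m>\nu-2$. Thus $|a_k|<2S/p_k^2$, and (4.2) gives $\delta|a_k|^\nu<(a_k+|a_k|)S$. It follows that
$$0<a_k\le u_k^{m/(\nu-1)}\le u_k^2.$$
This proves the first two parts of (4.1) for $k+1$. Also $\log(u_k/u_{k+1})\le2a_k/u_k$, so $\log K_k\le2m^2a_k$ by Lemma 4.1.

Let $\kappa_k$ be the mean value of $G'$ on $[v_k,v_{k+1}]$. Then
$$y_k=-a_k\big((2m+1)(u_ku_{k+1})^mK_k,\ \kappa_kp_k\big).$$
Conjugacy forces $s_{k+1}$ to be a multiple of $(-1,p_{k+1})$, with
$$q_kq_{k+1}=K_k\,\frac{\sqrt{G'(v_k)G'(v_{k+1})}}{\kappa_k}.$$
Since $G'(v_{k+1})\le\kappa_k\le G'(v_k)$,
$$|\log q_{k+1}|\le|\log q_k|+2m^2a_k+\frac12\log\frac{G'(v_k)}{G'(v_{k+1})}.$$
Summing these inequalities and using $\sum_{j\le k}a_j<\eta$, we get, for small $\eta$,
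$$|\log q_{k+1}|\le\log2+2m^2\eta-\tfrac12\log G'(2\eta)\le\log4.$$
This completes the induction.

Both coordinates of $x_k$ are monotone and bounded, and $\|g_k\|\ge G(v_k)\ge G(v_1)>0$. The conclusions follow. $\square$

### 4.2. Failure on a strictly convex polynomial

In Theorem 4.2 the HS directions need not be descent directions. In the next example they always are.

**Theorem 4.3.** *Let $\mu>0$, $\alpha\in(0,\frac12)$ and $\lambda\in(\alpha,1)$. For $x=(\xi_1,\xi_2)$ put $u=\xi_1+\xi_2$ and $v=\xi_2$, and let*
$$F(x)=\frac{u^6}6+\frac{v^2}2,\qquad f=\frac\mu{200}F.$$
*Suppose that $0<u_1<(1-\lambda)/8$ and $3u_1<v_1<4u_1$. Then, for every choice of MSWP steps, the HS method applied to $f$ is well defined and satisfies (1.3) for some $c>0$ that may depend on the run. Its iterates converge to a nonstationary point with $u=0$ and $v>v_1/3$.*

*Proof.* *Step lengths.* If $d_k$ is a descent direction, MSWP steps exist, since they are the strong Wolfe steps for $f+\frac\mu2\|\cdot-x_k\|^2$. Strict convexity gives $d_k^Ty_k>0$.

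The level set $\{F\le F(x_1)\}$ is convex and lies in $\{|u|\le1\}$, so $\nabla F$ is $11$-Lipschitz on it. Convexity and the first condition in (1.5) give $\|s_k\|\le2\sigma_k/\mu$. The second condition gives $(11\mu/200+\mu)\|s_k\|\ge(1-\lambda)\sigma_k$. Hence
$$\|s_k\|=\gamma_k|\nabla F(x_k)^Te_k|,\qquad\gamma:=\frac{1-\lambda}{211}\le\gamma_k\le\frac1{100}. \tag{4.3}$$
Note that $u_1^4\le\gamma/4$.

*The recursion.* The vector $w(p)=(1-p,p)$ changes $(u,v)$ by $(1,p)$. We have $\nabla F^Tw(p)=u^5+pv$ and, for $u,v>0$,
$$\nabla F=(2u^5+v)\,w(\pi),\qquad\pi=1-\frac1{2+v/u^5}.$$
If $d_k$ is a descent direction parallel to $w(p_k)$, then
$$u_{k+1}-u_k=-\gamma_k\frac{u_k^5+p_kv_k}{\|w(p_k)\|^2},\qquad v_{k+1}-v_k=p_k(u_{k+1}-u_k). \tag{4.4}$$
Suppose also that $p_k\ne0$ and that $u_k$, $u_{k+1}$ and $v_{k+1}$ are positive. By conjugacy and Lemma 4.1 with $m=2$, the direction $d_{k+1}$ is a multiple of $w(p_{k+1})$, where
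$$p_kp_{k+1}=-5u_k^2u_{k+1}^2K_k. \tag{4.5}$$
Solving (1.1) for this multiple gives
$$-\nabla F(x_{k+1})^Td_{k+1}=\frac\mu{200}(2u_{k+1}^5+v_{k+1})(\pi_{k+1}-p_k)\,\frac{u_{k+1}^5+p_{k+1}v_{k+1}}{p_{k+1}-p_k}. \tag{4.6}$$

*The induction.* Put $z_k=u_k/u_1$. We claim that for every odd $k$, $d_k$ is a descent direction and
$$0<z_k\le1,\qquad v_1-2(u_1-u_k)\le v_k\le v_1,\qquad e^{-(1-z_k)/2}\le\frac{p_k}{p_1z_k^2}\le1. \tag{4.7}$$
This holds for $k=1$, where $p_1=\pi_1\in(0.99,1)$.

Assume the claim for an odd $k$. Then $z_k^2/2\le p_k\le z_k^2$, $u_1<v_k<4u_1$ and $\frac12\le\|w(p_k)\|^2\le1$. By (4.4), the number $A=u_k-u_{k+1}$ satisfies
$$\gamma u_1z_k^2/2\le A\le u_1z_k^2/12.$$
Lemma 4.1 gives
$$\log K_k\le2\Big(\frac{12A}{11u_k}\Big)^2\le\frac A{5u_1}\le\frac1{60}. \tag{4.8}$$
By (4.5),
$$5u_1^2u_{k+1}^2\le-p_{k+1}\le11u_1^2u_{k+1}^2<1.$$
Also $v_{k+1}\ge v_1-2(u_1-u_{k+1})\ge\max\{u_1,\ v_1z_{k+1}\}$. Hence $u_{k+1}^5+p_{k+1}v_{k+1}<0$ and $\pi_{k+1}>\pi_1\ge p_k$. By (4.6), $d_{k+1}$ is a descent direction.

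Since $\|w(p_{k+1})\|\ge1$, formula (4.4) now gives
$$0<u_{k+2}-u_{k+1}\le0.44\,u_1^5z_k^2\le A/4.$$
Thus $u_k-u_{k+2}\ge3A/4$ and $0<v_k-v_{k+2}\le5A/4$. This proves the first two parts of (4.7) for $k+2$.

Next, (4.5) gives
$$\frac{p_{k+2}}{z_{k+2}^2}=\frac{p_k}{z_k^2}\cdot\frac{K_{k+1}}{K_k}.$$
Since $u_{k+1}<u_{k+2}<u_k$, we have $1\le K_{k+1}\le K_k$. By (4.8), $\log K_k\le(z_k-z_{k+2})/2$. This proves the third part of (4.7). Finally, $p_{k+1}<0<p_{k+2}$, so (4.6) shows that $d_{k+2}$ is a descent direction. The claim follows.

*The limit.* For odd $k$,
$$0<u_{k+1}<u_{k+2}\le u_k-\frac{3\gamma u_k^2}{8u_1}.$$
Hence $u_k\to0$, while $v_k$ decreases to a limit $v_\infty\ge v_1-2u_1>v_1/3$. The limit point is not stationary.

In (4.6), $2u_{k+1}^5+v_{k+1}\to v_\infty$ and $\pi_{k+1}-p_k\to1$. By the bounds above, the numerator and the denominator of the last fraction both have modulus between fixed positive multiples of $z_k^2$. Thus the positive numbers $-g_k^Td_k$ are bounded away from zero. Since $\{g_k\}$ is bounded, (1.3) holds for some $c>0$. $\square$

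**Remark 4.1.** After (4.3), the proof uses the line search only through the bounds $\gamma\le\gamma_k\le1/100$. It therefore also applies to $F$ with the explicit step $t_k=-\gamma g_k^Td_k/\|d_k\|^2$ of Sun and Zhang, for any $\gamma\in(0,1/100]$. The starting points are those with $0<u_1<1/8$, $u_1^4<\gamma/4$ and $3u_1<v_1<4u_1$. Thus strong convexity in their HS theorem [14] cannot be weakened to strict convexity with bounded level sets.

## 5. Final remarks

Like the PRP method, the HS method can be made globally convergent under Assumptions A and B by the choice of step lengths alone. The mechanisms are different. For the PRP method one keeps the steps short by (1.4). Theorems 4.2 and 4.3 show that this condition can cause the HS method to fail. Algorithm 1 instead allows longer steps when the direction becomes almost orthogonal to the gradient.

Our results assume exact arithmetic. We have not proved a rate of convergence, and we report no numerical tests. The search may increase $f$ at an individual iteration, although the iterates never leave the initial level set. We do not know whether some monotone line search makes the HS method converge for all functions satisfying Assumptions A and B. By Theorem 4.2, such a search could not enforce (1.4) for any fixed $\delta>0$ and $\nu\ge2$.
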